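# Consensus-Based Gradient-Free Nash Equilibrium Seeking Can Be Arbitrarily Slow: Nearly Tight Error Bounds on Incomplete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the accuracy of the consensus-based gradient-free Nash equilibrium seeking algorithm of Pang and Hu in non-smooth strongly monotone games with scalar actions. Each cost is a private convex term plus a coupling term whose partial derivative has modulus of continuity $\omega$. The step-size $\alpha_k$ and the smoothing parameter $\mu_k$ are small and follow a regular schedule, such as a constant or a slow power law. With $\tau_k=\max\{\alpha_k,\mu_k\}$, the root-mean-square error is shown to be both $O(\sqrt{\tau_k}+\omega(\tau_k))$ and $O(\omega(\tau_k\log(1/\tau_k)))$. Conversely, for every non-Lipschitz $\omega$ we construct two games with a common strongly convex cost, independent of the schedule, in which the bias is at least a constant times $\omega(\tau_k)$. The first covers $\mu_k\le\alpha_k$ on every strongly connected graph with a missing link, even with exact subgradients. The second covers $\mu_k\ge\alpha_k$ on every strongly connected graph. Hence, on an incomplete graph, strong monotonicity and Lipschitz costs guarantee no convergence rate. On such a graph, with vanishing smoothing, the limiting mean-square error is $O(\alpha)$ for a constant step-size $\alpha$ throughout the class if and only if $\omega(t)=O(\sqrt t)$.

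**Index Terms.** Nash equilibrium seeking, gradient-free methods, consensus, non-smooth games, lower bounds.

## I. Introduction

In many networked systems, the cost of a decision-maker depends on actions that it cannot observe. A common way to seek a Nash equilibrium (NE) is then to estimate these actions by a consensus protocol and to take a gradient step at the estimate. Different players hold different estimates, so the components of the game mapping are evaluated at different points. This paper asks how much accuracy is lost in this way when the costs are not smooth.

For Lipschitz game mappings the question is well understood. Gossip and leader-following protocols were analyzed in [2], [3], geometric rates were obtained in [4], [5], and merely monotone games were treated in [6]. A proximal-point method that tolerates non-Lipschitz mappings was given in [7], under a restricted monotonicity condition. Smoothing schemes for non-smooth stochastic games were studied in [8], [9].

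Pang and Hu [1] combined leader-following consensus with the Gaussian oracle of [10], assuming only Lipschitz costs and a strictly or strongly monotone game mapping. For a vanishing smoothing parameter, they state almost sure convergence under diminishing step-sizes, without a rate. Under a constant step-size, they state that the limiting mean-square error is proportional to the step-size. Their later work [11] quantifies the effect of smoothing, but assumes Lipschitz gradients and full access to the actions.

The closest results on bias come from stochastic approximation. For smooth problems the bias is of order $\alpha$, in both the centralized [12] and the decentralized [13] setting. For non-differentiable contractive mappings it can be of order $\sqrt\alpha$ [14], [15]. It is also classical that coordinate methods can stall at a non-separable kink (see [16]). Such a point is a second NE of the associated game, so this obstruction is excluded by the assumptions of [1]. We are not aware of an earlier lower bound for consensus-based NE seeking in terms of the continuity of the game mapping.

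The contributions are the following. They concern the games of Assumption 2, whose coupling has modulus $\omega$, and small schedules satisfying Assumption 3.

1. We bound the mean-square error by a constant times $\min\{\tau_k+\omega(\tau_k)^2,\ \omega(\tau_k\log(1/\tau_k))^2\}$ (Theorem 1). For Lipschitz coupling, arbitrary private kinks and $\mu_k\le\alpha_k=\alpha$, this improves the order $\alpha$ in [1] to $\alpha^2\log^2(1/\alpha)$.
2. For every non-Lipschitz $\omega$, we prove that the bias can be of order $\omega(\tau_k)$. For $\mu_k\le\alpha_k$, this holds on every incomplete strongly connected graph, for all admissible weights and gains, and also with exact subgradients (Theorem 2). For $\mu_k\ge\alpha_k$, it holds on complete graphs too (Theorem 3). Consequently, the proportionality claimed in [1] fails under the assumptions made there, and no rate can be added to its convergence theorem (Corollaries 1 and 2).

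Theorem 2 uses the classical idea that a fast oscillation, or dither, replaces a nonlinearity by its average [17]. Here one player chatters around a kink with amplitude of order $\alpha$. A player who sees this chatter only through averaging sees a smaller fourth moment than its neighbors do on average. We build a convex function that converts this deficit into a force of order $\omega(\alpha)$, at all small scales simultaneously.

Section II formulates the problem and constructs the games. Section III recalls the algorithm. Section IV proves the bounds, Section V derives their consequences, and Section VI concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$, $t_+=\max\{t,0\}$ and $\Delta v_k=v_{k+1}-v_k$. The vectors $e_i$ and $\mathbf 1$ are the $i$-th unit vector and the all-ones vector. The symbols $\partial_if$ and $h'$ denote right derivatives.

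### B. Problem Definition

The players form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Player $i$ chooses $x_i$ in a compact interval $\Omega_i$ and has cost $f_i:\mathbb R^N\to\mathbb R$. A profile $x^\star\in\Omega=\prod_i\Omega_i$ is a NE if each $x_i^\star$ minimizes $f_i(\cdot,x^\star_{-i})$ on $\Omega_i$. The players communicate over a digraph with weights $A_{ij}\ge0$, where $A_{ij}>0$ exactly when $i$ receives from $j$. The graph is *incomplete* if some $A_{ij}$ is zero.

**Assumption 1.** The graph is strongly connected and has all self-loops, and $A$ is doubly stochastic. The gains $\delta_i>0$ satisfy $\delta_iA_{ij}<2A_{ii}$ for all $i,j$.

We call $(A,\delta)$ the *network*.

**Definition 1.** A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega\not\equiv0$. It is extended by zero to $t<0$. It is *non-Lipschitz* if $\omega(t)/t\to\infty$ as $t\downarrow0$.

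By concavity, $\omega(t)/t$ is non-increasing on $(0,\infty)$. We will often use

$$|\omega(t)-\omega(t')|\le\omega(|t-t'|),\qquad \omega(t)\le\omega(a)(1+t_+/a)\quad(a>0).$$

**Assumption 2.** Each cost has the form $f_i(x)=\ell_i(x)+h_i(x_i)$, where $h_i$ is convex and Lipschitz on $\mathbb R$. The derivative $G_i=\partial\ell_i/\partial x_i$ exists and satisfies $|G_i(x)-G_i(x')|\le L\omega(\|x-x'\|)$ on $\mathbb R^N$. For some $\chi>0$, $\langle G(x)-G(x'),x-x'\rangle\ge\chi\|x-x'\|^2$ on $\Omega$.

**Remark 1.** The game mapping $\mathbf F=G+\prod_i\partial h_i$ is then strongly monotone in the sense of [1, Assumption 4]. The NE exists and is unique. There are subgradients $h_i^\star\in\partial h_i(x_i^\star)$ with $(G_i(x^\star)+h_i^\star)(x_i-x_i^\star)\ge0$ on $\Omega_i$.

### C. Preliminaries

Fix a modulus $\omega$ and $\epsilon\in(0,1/2]$. Let $H(t)=\int_0^t\omega$ and $m(t)=|t|\,\omega(|t|)$. Define

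$$\Psi(s,z)=\epsilon^4H(s)+\int_{|\theta|\ge1}H(\theta z-s)\frac{d\theta}{|\theta|^5}.$$

Then $\psi:=-\partial\Psi/\partial s$ is given by

$$\psi(s,z)=\phi(s,z)-\epsilon^4\omega(s),\qquad \phi(s,z)=\int_{|\theta|\ge1}\omega(\theta z-s)\frac{d\theta}{|\theta|^5}.$$

For $s>0$, let $K(s)=\int_0^\infty\omega(u)(s+u)^{-5}du$.

**Lemma 1.** The following hold with an absolute constant $C$.

1. $\Psi$ is convex, $\nabla\Psi(0)=0$, and $\|\nabla\Psi(v)-\nabla\Psi(v')\|\le C\omega(\|v-v'\|)$. Moreover, $|\psi|\le1/2$, $|\partial_z\Psi|\le1/3$ and $z\,\partial_z\Psi\ge0$.
2. $\phi$ is non-negative and non-increasing in $s$. For $s>0$ we have $\phi(s,z)\le z^4K(s)$, with equality if $|z|\le s$. The function $K$ is decreasing, $|K'(s)|\le5K(s)/s$, and
$$\frac{\omega(s)}{64s^4}\le K(s)\le\frac{\omega(s)}{3s^4}.$$
3. If $|s'-s|+|z|\le R$, then $s\,\psi(s',z)\le-\frac14\epsilon^4m(s)+Cm(R)$.

*Proof:* 1) Convexity follows from that of $H$. Between $v$ and $v'$, the value $\omega(\theta z-s)$ changes by at most $2|\theta|\,\omega(\|v-v'\|)$, and $|\theta|^{-3}$ is integrable on $|\theta|\ge1$. The other claims follow from $0\le\omega\le1$ and

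$$\partial_z\Psi=\int_1^\infty[\omega(\theta z-s)-\omega(-\theta z-s)]\,\theta^{-4}d\theta .$$

2) For $s>0$, only one sign of $\theta$ contributes. Substituting $u=|\theta z|-s$ gives

$$\phi(s,z)=z^4\int_{(|z|-s)_+}^\infty\omega(u)(s+u)^{-5}du.$$

The bounds on $K$ follow from $\omega(s)1_{\{u\ge s\}}\le\omega(u)\le\omega(s)(1+u/s)$. The bound on $K'$ follows by differentiating under the integral.

3) If $|s|\le2R$, then $|s\psi(s',z)|$ and $m(s)$ are both at most $Cm(R)$. If $s<-2R$, then $s'\le s/2$, and the half-line on which $\theta z\ge0$ gives $\psi\ge\frac14\omega(|s|/2)\ge\frac18\omega(|s|)$. If $s>2R$, then $s'\ge s/2$. Hence $\omega(s')\ge\omega(s)/2$ and $s\phi\le sR^4K(s/2)\le m(R)$. $\Box$

We now define two games. In both, $\Omega_i=[-1,1]$ and all players have the same cost $f$. Let $Q(t)=t^2/2$ for $|t|\le1$ and $Q(t)=|t|-1/2$ otherwise.

**Game $\Gamma_1$** (incomplete graph). Label the players so that $A_{21}=0$. Let $\mathcal I=\{i:A_{2i}>0\}$, so that $2\in\mathcal I$ and $1\notin\mathcal I$. Set

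$$f(x)=\sum_{i\in\mathcal V}Q(x_i)+\Psi\Big(\sum_{i\in\mathcal I}x_i,\ x_1\Big)+\max\{\beta x_1,-x_1\}.$$

The number $\beta\in[1,2]$ depends only on the network and is chosen in Lemma 7.

**Game $\Gamma_2$** (any graph). Let $\mathcal I=\{1,2\}$ and

$$f(x)=\sum_{i\in\mathcal V}Q(x_i)+\Psi(x_1+\epsilon x_2,\ 0).$$

**Remark 2.** In both games, $f$ is convex and Lipschitz on $\mathbb R^N$ and $1$-strongly convex on $\Omega$, and $x^\star=0$. Assumption 2 holds with $\chi=1$ and with $L$ independent of $\epsilon$. In particular, both games satisfy Assumptions 2–4 of [1].

## III. Gradient-Free Distributed NE Seeking

Player $i$ holds an estimate $y^i_k\in\mathbb R^N$ of the profile. Starting from arbitrary deterministic $x_0\in\Omega$ and $y_0^i$, the algorithm of [1] is

$$x_{i,k+1}=\mathcal P_{\Omega_i}[x_{i,k}-\alpha_kg_{i,k}],\tag{1a}$$

$$y^i_{j,k+1}=\sum_lA_{il}\,y^l_{j,k}+\delta_iA_{ij}(x_{j,k}-y^i_{j,k}).\tag{1b}$$

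Here $\mathcal P$ is the projection, and

$$g_{i,k}=\frac{f_i(y^i_k+\mu_k\xi_{i,k}e_i)-f_i(y^i_k)}{\mu_k}\,\xi_{i,k},$$

with $\mu_k>0$ and independent standard normal $\xi_{i,k}$. We also treat the *gradient-based* version $g_{i,k}=\partial_if_i(y^i_k)$, for which we set $\mu_k\equiv0$ and $\xi_{i,k}\equiv1$. In both versions,

$$g_{i,k}=\xi_{i,k}^2\int_0^1\partial_if_i(y_k^i+t\mu_k\xi_{i,k}e_i)\,dt.\tag2$$

Let $\tau_k=\max\{\alpha_k,\mu_k\}$ and $\omega_k=\omega(\tau_k)$.

**Assumption 3.** The sequences $\alpha_k>0$ and $\mu_k$ are non-increasing. For all large $k$, both $\alpha_k/\alpha_{k+1}$ and $\tau_k/\tau_{k+1}$ are at most $1+\chi\alpha_k/16$.

**Remark 3.** This covers a constant step-size with any $\mu_k\downarrow0$. It also covers $\alpha_k=a(k+1)^{-p}$ and $\mu_k=b(k+1)^{-q}$ with $b,q\ge0$, provided $0\le p<1$, or $p=1$ and $a>16/\chi$. It implies $\sum_k\alpha_k=\infty$, since $\Delta(1/\alpha_k)\le\chi/16$ eventually.

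## IV. Convergence Analysis

Assumptions 1–3 are in force. Let $\mathcal F_k$ be generated by the $\xi_{i,r}$ with $r<k$, and let $D$ be an upper bound for all $|h_i'|+2|G_i|$.

Every estimate below is asserted when $\lim_k\tau_k$ is below a threshold that does not depend on the schedule, and for all sufficiently large $k$. How large $k$ must be may depend on the schedule and the initial values. The positive constants $c,C$ may change from line to line. They depend only on the network, $\omega$, $L$, $\chi$, $D$ and $\Omega$.

Call a positive non-increasing sequence $b_k$ *slow* if $b_k/b_{k+1}\le1+\chi\alpha_k/4$ for large $k$. By Assumption 3, a product of two positive, concave, non-decreasing functions of $\alpha_k$ or $\tau_k$ is slow. Sums of slow sequences are slow.

**Lemma 2.** Let $b_k$ be slow and $v_k\ge0$.

1. If $v_{k+1}\le(1-\chi\alpha_k/2)v_k+\alpha_kb_k$, then $v_k\le Cb_k$.
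2. If $v_{k+1}\le\gamma v_k+b_k$ with a fixed $\gamma\in(0,1)$, then $v_k\le Cb_k/(1-\gamma)$.
3. For large fixed $k_0$, $\ b_k^{-1}\prod_{k_0\le r<k}(1-\chi\alpha_r)\to0$.

*Proof:* Let $u_k=v_k/b_k$. In case 1, $u_{k+1}\le(1-\chi\alpha_k/4)u_k+2\alpha_k$. In case 2, $u_{k+1}\le\frac{1+\gamma}2u_k+2$. The sequence in case 3 contracts at each step by at least the factor $1-\chi\alpha_k/2$. The claims follow from $\sum_k\alpha_k=\infty$. $\Box$

The next lemma controls the quantity

$$\rho_k=\max_i\big(\|y^i_k-x_k\|+\mu_k|\xi_{i,k}|+D\alpha_k\xi_{i,k}^2\big).$$

**Lemma 3.** We have $\mathbb Ee^{c\rho_k/\tau_k}\le C$. If $\|\Delta x_{j,k}\|_2\le b_k$ with $b_k$ slow, then $\|y^i_{j,k}-x_{j,k}\|_2\le Cb_k$ for all $i$.

*Proof:* Let $\mathbf y_{j,k}=(y^i_{j,k})_{i}$ and $M_j=A-\operatorname{diag}(\delta_iA_{ij})_i$. Then (1b) reads

$$\mathbf y_{j,k+1}=M_j\mathbf y_{j,k}+(I-M_j)\mathbf 1\,x_{j,k}.\tag3$$

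The entrywise absolute value of $M_j$ is irreducible and substochastic, and its $j$-th row sum is below one. Hence $\|M_j^k\|\le C\gamma^k$ for some $\gamma<1$, as in [1, Lemma 3]. Subtracting $\mathbf 1x_{j,k+1}$ from (3) and iterating gives

$$|y^i_{j,k}-x_{j,k}|\le C\gamma^k\|\mathbf y_{j,0}-\mathbf 1x_{j,0}\|+C\sum_{r<k}\gamma^{k-r}|\Delta x_{j,r}|.$$

The second claim follows from Minkowski's inequality and Lemma 2. Since $\|\Delta x_{j,r}\|_q\le Cq\alpha_r$, the same argument gives $\|\rho_k\|_q\le Cq\tau_k$ simultaneously for all $q\ge1$. This implies the first claim. $\Box$

### A. Upper Bound

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There exist $C,\tau_*>0$ such that, for either version of the algorithm and every schedule satisfying Assumption 3 with $\lim_k\tau_k<\tau_*$,

$$\mathbb E\|x_k-x^\star\|^2\le C\min\big\{\tau_k+\omega(\tau_k)^2,\ \omega(\tau_k\log(1/\tau_k))^2\big\}$$

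for all large $k$.

*Proof:* Translate so that $x^\star=0$, and omit the index $k$ where it is clear. By (2), $g_i=u_i+v_i$, where

$$u_i=\xi_i^2\int_0^1[h_i'(y^i_i+t\mu\xi_i)+G_i(0)]\,dt,\qquad v_i=\xi_i^2\int_0^1[G_i(y^i+t\mu\xi_ie_i)-G_i(0)]\,dt.$$

Both are at most $D\xi_i^2$ in absolute value.

Let $d_k=\lambda\tau_k\log(1/\tau_k)$, with a constant $\lambda\ge0$ to be chosen. Define $S_k(x)_i=\operatorname{sign}(x_i)(|x_i|-d_k)_+$, so that $\|S_k(x)\|$ is the distance from $x$ to $[-d_k,d_k]^N$. Put

$$p=S_k(x_k)\in\Omega,\quad p'=S_k(x_k-\alpha u),\quad V_k=\mathbb E\|p\|^2,\quad W=\omega(\tau+d).$$

If $|x_i|>\rho$, all the points $y_i^i+t\mu\xi_i$ have the sign of $x_i$. Remark 1 and the monotonicity of $\partial h_i$ then give $u_ix_i\ge0$. Since $\alpha|u_i|\le\rho$, we get $|p_i'|\le|p_i|$. If $|x_i|\le\rho$, then $p_i'^2-p_i^2\le3\rho\alpha|u_i|1_{\{2\rho>d\}}$. By Lemma 3,

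$$\mathbb E\|p'\|^2\le V_k+C\alpha\tau e^{-cd/\tau}.$$

The projection does not increase the absolute value of any coordinate. Also, $x_k-\alpha u-p'$ lies in the cube, and $\|p'-p\|\le\alpha\|u\|$. Therefore

$$\|S_k(x_{k+1})\|^2\le\|p'-\alpha v\|^2\le\|p'\|^2-2\alpha\langle p,v\rangle+\alpha^2(2\|u\|+\|v\|)\|v\|.$$

Next,

$$|v_i-\xi_i^2(G_i(p)-G_i(0))|\le L\xi_i^2\,\omega(\rho+\sqrt Nd),$$

and the right side has $L^2$ norm at most $CW$. Strong monotonicity gives $\mathbb E\langle p,v\rangle\ge\chi V_k-CW\sqrt{V_k}$. Since $\alpha\,\omega(\|p\|)\le\omega(\alpha)(\alpha+\|p\|)$ and $\alpha\le CW$, we also have $\alpha\|v\|_2\le CW(W+\sqrt{V_k})$. Young's inequality now yields

$$\mathbb E\|S_k(x_{k+1})\|^2\le(1-\chi\alpha)V_k+C\alpha(W^2+\tau e^{-cd/\tau}).$$

Replacing $S_k$ by $S_{k+1}$ increases the norm by at most $\sqrt N(d_k-d_{k+1})\le C\alpha d\le C\alpha W$. By Young's inequality again,

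$$V_{k+1}\le(1-\chi\alpha/2)V_k+C\alpha(W^2+\tau e^{-cd/\tau}).$$

Apply Lemma 2 and use $\|x_k\|\le\|p\|+\sqrt Nd$. The choice $\lambda=0$ gives the first bound. The choice $\lambda=1/c$ gives $\tau e^{-cd/\tau}=\tau^2\le CW^2$, and hence the second bound. $\Box$

### B. Auxiliary Results for the Two Games

For the rest of this section, $\omega$ is non-Lipschitz and the game is $\Gamma_1$ or $\Gamma_2$. The constants $c,C$ do not depend on $\epsilon$, but the threshold on $\lim_k\tau_k$ may.

We write $o(1)$ for a quantity bounded by a function of $(\epsilon,\tau_k)$ that is independent of the schedule and tends to zero as $\tau_k\to0$ with $\epsilon$ fixed. For example, $\tau_k+\omega_k^2=o(\omega_k)$. We write $\eta$ for any quantity satisfying

$$|\eta|\le Ce^{-c/\epsilon}+o(1).$$

This class is closed under sums, square roots and multiplication by fixed powers of $1/\epsilon$. Moreover, $|\eta|$ becomes smaller than any fixed power of $\epsilon$ if we choose first $\epsilon$ and then the threshold small enough.

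Write the arguments of $\Psi$ at $x_k$ as $s_k=\sum_{i\in\mathcal I}a_ix_{i,k}$ and $z_k$, and let $\hat z_{i,k}$ be player $i$'s estimate of $z_k$:

- in $\Gamma_1$, $a_i=1$, $z_k=x_{1,k}$ and $\hat z_{i,k}=y^i_{1,k}$;
- in $\Gamma_2$, $(a_1,a_2)=(1,\epsilon)$ and $z_k=\hat z_{i,k}=0$.

Let $\zeta$ be a standard normal variable independent of the algorithm. For $i\in\mathcal I$, define

$$\hat s_{i,k}=\sum_{j\in\mathcal I}a_jy^i_{j,k}+a_i\mu_k\zeta,\qquad\psi_{i,k}=\psi(\hat s_{i,k},\hat z_{i,k}),$$

and let $R_k=\max_{i\in\mathcal I}(|\hat s_{i,k}-s_k|+|\hat z_{i,k}|)$.

**Lemma 4.** We have $\mathbb Ee^{c(|z_k|+R_k)/\tau_k}\le C$. For each player in $\mathcal I\cup\{1\}$, the projection in (1a) is active with probability at most $Ce^{-c/\tau_k}$. For $i\in\mathcal I$,

$$\mathbb E[\Delta x_{i,k}|\mathcal F_k]=\alpha_k\big(-x_{i,k}+a_i\mathbb E[\psi_{i,k}|\mathcal F_k]+r_{i,k}\big),\qquad\|r_{i,k}\|_2\le C\tau_k,\tag4$$

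$$\mathbb Eg_{i,k}^2\le C(\tau_k+\omega_k^2)+C(\omega_k/\tau_k)\,\mathbb Em(s_k),\tag5$$

$$\|\Delta s_k\|_2+\|\hat s_{i,k}-s_k-a_i\mu_k\zeta\|_2=o(\alpha_k).\tag6$$

*Proof:* We use an exponential drift argument in the manner of [18]. By Lemma 1, $\operatorname{sign}(x_i)\partial_if(x)\ge1/4$ whenever $|x_i|>t_0$. Here $t_0=3/4$ for $i\in\mathcal I$, and $t_0=0$ for player 1 in $\Gamma_1$. Put $p_k=(|x_{i,k}|-t_0)_+\le1$.

Always $p_{k+1}\le p_k+D\alpha_k\xi_{i,k}^2$. If $p_k>\rho_k$, then (2) gives $p_{k+1}\le p_k-\alpha_k\xi_{i,k}^2/4$. Let $U_k=e^{\lambda p_k/\tau_k}$ and $t=\lambda\alpha_k/\tau_k\le\lambda$. Assumption 3 gives $U_{k+1}\le e^{t/16}e^{\lambda p_{k+1}/\tau_k}$. Using the mean value theorem on $\{p_k\le\rho_k\}$, we obtain

$$U_{k+1}\le U_k\,e^{t(1/16-\xi_{i,k}^2/4)}+Ct\,\xi_{i,k}^2\,e^{2\lambda\rho_k/\tau_k}.$$

For a small constant $\lambda>0$, Lemma 3 gives $\mathbb EU_{k+1}\le(1-t/8)\mathbb EU_k+Ct$. Since $\sum_k\alpha_k/\tau_k=\infty$, eventually $\mathbb EU_k\le C$. Together with Lemma 3, this proves the first claim. It also proves the second, because an active projection requires $|x_{i,k}|>7/8$ or $\rho_k>1/8$.

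Gaussian integration by parts gives

$$\mathbb E[g_{i,k}|\mathcal F_k]=\mathbb E[Q'(y^i_{i,k}+\mu_k\zeta)-a_i\psi_{i,k}\,|\,\mathcal F_k],$$

which is also true in the gradient-based version. The function $Q'$ is $1$-Lipschitz and $Q'(x_{i,k})=x_{i,k}$. The projection contributes at most $Ce^{-c/\tau_k}$ to $\|r_{i,k}\|_2$. This proves (4).

For (5), use $|\partial_if(x)|\le|x_i|+C\omega(|s|+|z|)$ in (2), together with Theorem 1, the exponential moment bounds, and

$$\omega(|s|)^2\le\omega_k^2+(\omega_k/\tau_k)\,m(s).\tag7$$

Finally, $|g_{i,k}|\le C\xi_{i,k}^2\,\omega(\|x_k\|+\rho_k)$, and $\|x_k\|_2\le C\sqrt{\omega_k}$ by Theorem 1. Hence $\|\Delta x_{i,k}\|_2\le C\alpha_k\,\omega(\sqrt{\omega_k})$ for $i\in\mathcal I$. This bound is slow and is $o(\alpha_k)$, so Lemma 3 gives (6). $\Box$

We next average over time windows. For large $n$, let $n^-<n$ be the largest index with $\pi_n:=\prod_{n^-\le k<n}(1-\alpha_k)\le1/2$. Then $\pi_n\ge1/4$, so the step-sizes in the window sum to at most $\log4$. Define

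$$\overline{\mathbb E}X_k=\frac1{1-\pi_n}\sum_{k=n^-}^{n-1}\Big(\alpha_k\prod_{k<r<n}(1-\alpha_r)\Big)\mathbb EX_k,\qquad\overline{\mathbb P}(E_k)=\overline{\mathbb E}1_{E_k}.$$

The weights sum to one. Write $\alpha=\alpha_n$, $\tau=\tau_n$ and $\bar\omega=\omega_n$. Within the window, $\alpha_k$, $\tau_k$ and $\omega_k$ lie between these values and twice these values. For any integrable sequence $U_k$,

$$\mathbb EU_n=\pi_n\mathbb EU_{n^-}+(1-\pi_n)\,\overline{\mathbb E}[U_k+\Delta U_k/\alpha_k],\tag8$$

$$|\overline{\mathbb E}\Delta U_k|\le C\alpha\max_{n^-\le k\le n}\mathbb E|U_k|.\tag9$$

Identity (8) follows by telescoping. Inequality (9) follows by summation by parts, because the weights are $O(\alpha)$ and consecutive weights have ratio $1+O(\alpha)$.

**Lemma 5.** The following hold on all late windows.

1. $\overline{\mathbb P}(|s_k|>M\tau)\le C\epsilon^{-4}/M$ for $M\ge1$.
2. If $\overline{\mathbb P}(E_k)=\eta$, then $\overline{\mathbb E}[|\psi_{i,k}|1_{E_k}]=\eta\bar\omega$.
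3. Let $\sigma\in[\tau,\tau/\epsilon]$. Let $w$ equal $1$ on $(-\infty,\sigma]$, equal $0$ on $[2\sigma,\infty)$, and be affine in between. Then
$$\overline{\mathbb E}\Big[w(s_k)\sum_{i\in\mathcal I}a_i^2\psi_{i,k}\Big]=o(\bar\omega).$$

*Proof:* Expand $s_{k+1}^2$. Apply (4) and Lemma 1-3) to the cross term, noting that $\sum_i a_i^2\ge1$ and $\mathbb Em(R_k)\le C\tau_k\omega_k$. Bound the contribution of $r=\sum_ia_ir_{i,k}$ by $2|s_kr|\le s_k^2+r^2$. Apply (5) to $(\Delta s_k)^2$. This gives

$$\mathbb Es_{k+1}^2\le(1-\alpha_k)\mathbb Es_k^2-\alpha_k\big(\tfrac12\epsilon^4-C\omega_k\big)\mathbb Em(s_k)+C\alpha_k\tau_k\omega_k.$$

We may assume $C\omega_k\le\epsilon^4/4$. Lemma 2, followed by (8), yields

$$\mathbb Es_k^2\le C\tau_k\omega_k,\qquad\overline{\mathbb E}m(s_k)\le C\epsilon^{-4}\tau\bar\omega.\tag{10}$$

Claim 1 is Markov's inequality. Since $|\psi_{i,k}|\le C\omega(|s_k|+R_k)$, (7) and (10) give $\overline{\mathbb E}\psi_{i,k}^2\le C\epsilon^{-4}\bar\omega^2$. Claim 2 follows by Cauchy–Schwarz.

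For claim 3, let $U_k=\int_{s_k}^\infty w$. By (10), $\mathbb E|s_k|=o(\bar\omega)$, so $0\le\mathbb EU_k\le\mathbb E|s_k|+2\sigma=o(\bar\omega)$. Then (8) gives $\overline{\mathbb E}[\Delta U_k/\alpha_k]=o(\bar\omega)$. Moreover,

$$|\Delta U_k+w(s_k)\Delta s_k|\le(\Delta s_k)^2/(2\sigma),$$

and $\overline{\mathbb E}[(\Delta s_k)^2/(\alpha_k\sigma)]=o(\bar\omega)$ by (5) and (10). Hence $\overline{\mathbb E}[w(s_k)\Delta s_k/\alpha_k]=o(\bar\omega)$. Substituting (4) proves the claim. $\Box$

**Lemma 6.** Let the numbers $\lambda_i$, $i\in\mathcal I$, and $c_0>0$ be independent of the schedule. Suppose that $\overline{\mathbb E}\sum_i\lambda_i\psi_{i,k}\ge c_0\bar\omega$ on all late windows. Then $u_k=\sum_i\lambda_ix_{i,k}/a_i$ satisfies $\mathbb Eu_k\ge c_0\omega_k/4$ for all large $k$.

*Proof:* By (4), (8) and $\tau=o(\bar\omega)$,

$$\mathbb Eu_n\ge\pi_n\mathbb Eu_{n^-}+(1-\pi_n)\,c_0\omega_n/2.$$

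Since $\omega_{n^-}\ge\omega_n$, the bounded sequence $v_n=(c_0\omega_n/2-\mathbb Eu_n)_+$ satisfies $v_n\le\pi_nv_{n^-}$. Iterating backwards bounds $v_n$ by a constant times $\prod_{k_0\le k<n}(1-\alpha_k)$, for some fixed $k_0$. By Lemma 2-3), $v_n/\omega_n\to0$. $\Box$

### C. Lower Bound Caused by Consensus

Consider $\Gamma_1$ with $\mu_k\le\alpha_k$, so that $\tau=\alpha$. Because $A_{21}=0$, player 2 estimates $z_k$ by pure averaging:

$$\hat z_{2,k+1}=\sum_{i\in\mathcal I}A_{2i}\,\hat z_{i,k}.\tag{11}$$

We first show that the chatter of player 1 reaches player 2.

**Lemma 7.** There exist $\beta\in[1,2]$ and $b_0,p_0>0$, depending only on the network, such that the events $B_k=\{|\Delta\hat z_{2,k}|\ge2b_0\alpha\}$ have the following property. If $w_k\in[0,1]$ is $\mathcal F_k$-measurable and $\mathbb E|\Delta w_k|=o(1)$, then

$$\overline{\mathbb E}[w_k1_{B_k}]\ge p_0\,\overline{\mathbb E}w_k-o(1).$$

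*Proof:* Let $\sum_{r=0}^Nq_rt^r$ be the characteristic polynomial of $M_1$. Iterate (3), apply the Cayley–Hamilton theorem, and take differences. We obtain

$$T_k:=\sum_{r=0}^Nq_r\,\Delta\hat z_{2,k+r}=\sum_{r=0}^{N-1}\tilde q_r\,\Delta z_{k+r}.$$

The $\tilde q_r$ depend only on the network, and

$$\sum_r\tilde q_r=\sum_rq_r[(I-M_1^r)\mathbf 1]_2=\det(I-M_1)\ne0.$$

By Lemma 4, we may replace $\Delta z_{k+r}$ by $-\alpha_{k+r}g_{1,k+r}$ outside an event of probability $o(1)$.

*Gradient-based version.* Since $\mathbb E|G_1(y^1_k)|=o(1)$, each $-g_{1,k}$ is within $o(1)$ of $\{1,-\beta\}$ in mean. For $J\subseteq\{0,\dots,N-1\}$, the affine function

$$\beta\mapsto\sum_{r\in J}\tilde q_r-\beta\sum_{r\notin J}\tilde q_r$$

is not identically zero. Choose $\beta\in[1,2]$ outside the finitely many roots of these functions. Since $\alpha_{k+r}/\alpha_k=1+o(1)$, we get $|T_k|\ge c\alpha$ with probability $1-o(1)$.

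*Gradient-free version.* Let $r$ be the last index with $\tilde q_r\ne0$, and condition on $\mathcal F_{k+r}$. For $x_1\ne0$, the derivative $\partial_1f$ has the sign of $x_1$ and magnitude in $[1,10/3]$. By (2), $|g_{1,k+r}|\le1/4$ if $|\xi_{1,k+r}|\le1/4$. On the other hand, $|g_{1,k+r}|\ge1$ if $|\xi_{1,k+r}|\ge1$ and $\xi_{1,k+r}\,y^1_{1,k+r}\ge0$. Both events have conditional probability above $1/10$. On at least one of them, $g_{1,k+r}$ stays at distance at least $3/8$ from the value that would make $T_k$ vanish. So $|T_k|\ge c\alpha$ with conditional probability at least $1/10$, up to the discarded event.

For small $b_0$, the inequality $|T_k|\ge c\alpha$ implies one of $B_k,\dots,B_{k+N}$. In both versions, therefore,

$$\sum_{r=0}^N\mathbb E[w_k1_{B_{k+r}}]\ge\tfrac1{10}\mathbb Ew_k-o(1).$$

Replace $w_k$ by $w_{k+r}$ on the left, average over the window, and shift the indices using (9). The claim follows with $p_0=1/(10N+10)$. $\Box$

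**Theorem 2.** Suppose Assumption 1 holds, the graph is incomplete, and $\omega$ is a non-Lipschitz modulus. For every sufficiently small $\epsilon$, there exist $c_*,\tau_*>0$ with the following property. Consider game $\Gamma_1$, either version of the algorithm, and any schedule satisfying Assumption 3 with $\lim_k\alpha_k<\tau_*$ and eventually $\mu_k\le\alpha_k$. Then, from any initial values,

$$\|\mathbb Ex_k-x^\star\|\ge c_*\,\omega(\alpha_k)\qquad\text{for all large }k.$$

*Proof:* *Step 1: $s_k$ is rarely small.* Choose $c_1\in(0,1]$ with $\frac1{64}\big(\frac{b_0}{3c_1}\big)^4\ge\frac{2N}{p_0}$. For $\epsilon\le c_1$, put

$$\sigma=c_1\alpha/\epsilon\in[\alpha,\alpha/\epsilon],\qquad\Lambda=\epsilon^4\omega(3\sigma)\in[\epsilon^4\bar\omega,\,3\bar\omega].$$

By Lemma 4, $\overline{\mathbb P}(R_k>\sigma/2)=\eta$.

Suppose $s_k\le2\sigma$ and $R_k\le\sigma/2$. Then $\hat s_{i,k}\le3\sigma$, so $\psi_{i,k}\ge-\Lambda$ for all $i\in\mathcal I$. On $B_k$, (11) shows that some $i\in\mathcal I$ has $|\hat z_{i,k}|\ge b_0\alpha$. For this $i$, Lemma 1-2) gives

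$$\phi(\hat s_{i,k},\hat z_{i,k})\ge\phi(3\sigma,\hat z_{i,k})=\hat z_{i,k}^4\,K(3\sigma)\ge2N\Lambda/p_0.$$

Thus $\sum_i\psi_{i,k}\ge N\Lambda\big(\frac2{p_0}1_{B_k}-1\big)$.

By (6), Lemma 7 applies to $w_k=w(s_k)$. Together with parts 2 and 3 of Lemma 5, it gives

$$o(\bar\omega)=\overline{\mathbb E}\Big[w(s_k)\sum_i\psi_{i,k}\Big]\ge N\Lambda\,\overline{\mathbb E}w(s_k)-\eta\bar\omega.$$

Hence $\overline{\mathbb P}(s_k\le\sigma)=\eta$.

*Step 2: the forces are quartic in the estimates.* Put $\tilde s_k=s_k+\mu_k\zeta$ and $\kappa_k=K(\max\{\tilde s_k,\sigma/2\})$. On $[\sigma/2,\infty)$, the function $K$ is bounded by $C\bar\omega/\alpha^4$ and has Lipschitz constant $C\bar\omega/\alpha^5$. On the same set, $\omega$ has Lipschitz constant $C\bar\omega/\alpha$.

Outside an event of $\overline{\mathbb P}$-probability $\eta$, we have $s_k\ge\sigma$, $R_k\le\sigma/2$ and $\mu_k|\zeta|\le\sigma/2$. In that case $\tilde s_k\ge\sigma/2$ and $\hat s_{i,k}\ge\sigma/2\ge|\hat z_{i,k}|$. By Lemma 1-2),

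$$\big|\psi_{i,k}-\kappa_k\hat z_{i,k}^4+\epsilon^4\omega(\tilde s_k)\big|\le C\bar\omega\Big(1+\frac{R_k^4}{\alpha^4}\Big)\frac{|\hat s_{i,k}-\tilde s_k|}{\alpha}.$$

The right side has mean $o(\bar\omega)$ by (6). The exceptional event contributes $\eta\bar\omega$ to the averages of $\psi_{i,k}$ and of $\kappa_k\hat z_{i,k}^4$, by Lemma 5-2) and Cauchy–Schwarz.

Let $J_k=\sum_{i\in\mathcal I}A_{2i}\psi_{i,k}-\psi_{2,k}$. Since $\sum_{i\in\mathcal I}A_{2i}=1$, the terms $\omega(\tilde s_k)$ cancel, and

$$\overline{\mathbb E}J_k=\overline{\mathbb E}\Big[\kappa_k\Big(\sum_iA_{2i}\hat z_{i,k}^4-\hat z_{2,k}^4\Big)\Big]+\eta\bar\omega.\tag{12}$$

*Step 3: averaging loses fourth moment.* We have

$$\overline{\mathbb E}[\kappa_k\hat z_{2,k}^4]=\overline{\mathbb E}[\kappa_{k+1}\hat z_{2,k+1}^4]+o(\bar\omega)=\overline{\mathbb E}[\kappa_k\hat z_{2,k+1}^4]+o(\bar\omega).\tag{13}$$

The first equality follows from (9). The second uses the Lipschitz bound on $K$, the estimate $\|\Delta\tilde s_k\|_2\le o(\alpha)+\mu_k-\mu_{k+1}$, and $\overline{\mathbb E}[\mu_k-\mu_{k+1}]\le C\alpha^2$, which follows from (9).

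For real $u,v$,

$$v^4-u^4-4u^3(v-u)-\tfrac13(v-u)^4=\tfrac23(v-u)^2(v+2u)^2\ge0.$$

Take $u=\hat z_{2,k+1}$ and $v=\hat z_{i,k}$, and sum with weights $A_{2i}$. By (11), the linear terms cancel, so

$$\sum_iA_{2i}\hat z_{i,k}^4-\hat z_{2,k+1}^4\ge\tfrac13A_{22}(\Delta\hat z_{2,k})^4\ge c\,\alpha^41_{B_k}.\tag{14}$$

Lemma 7 with $w_k=1$ gives $\overline{\mathbb P}(B_k)\ge p_0-o(1)$. By Lemma 5-1), some $M=C\epsilon^{-4}$ satisfies $M\alpha\ge\sigma$ and $\overline{\mathbb P}(\tilde s_k>M\alpha)\le p_0/2$. When $\tilde s_k\le M\alpha$, we have $\kappa_k\ge K(M\alpha)\ge c\epsilon^{16}\bar\omega/\alpha^4$. Combining this with (12)–(14),

$$\overline{\mathbb E}J_k\ge(c\,\epsilon^{16}-|\eta|)\,\bar\omega.$$

Choose $\epsilon$, and then $\tau_*$, so that $|\eta|\le c\epsilon^{16}/2$. By Lemma 6, $\mathbb E[\sum_iA_{2i}x_{i,k}-x_{2,k}]\ge c\epsilon^{16}\omega_k/8$ for all large $k$. Since $x^\star=0$, the theorem follows. $\Box$

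**Remark 4.** The effect does not come from a player's lagging estimate of its own action. Suppose that $y^j_{j,k}=x_{j,k}$ and that all other estimates are updated by plain averaging. Then (3) holds with $x_{j,k+1}$ in place of $x_{j,k}$, where $M_j$ is $A$ with row $j$ set to zero. This matrix is stable by strong connectivity, and (11) is unchanged. The proofs of Theorems 1 and 2 apply, with the right side of $T_k$ shifted by one index.

### D. Lower Bound Caused by Smoothing

**Theorem 3.** Suppose Assumption 1 holds and $\omega$ is a non-Lipschitz modulus. For every sufficiently small $\epsilon$, there exist $c_*,\tau_*>0$ with the following property. Consider game $\Gamma_2$ and any schedule satisfying Assumption 3 with $\lim_k\mu_k<\tau_*$ and eventually $\mu_k\ge\alpha_k$. Then, from any initial values,

$$\|\mathbb Ex_k-x^\star\|\ge c_*\,\omega(\mu_k)\qquad\text{for all large }k.$$

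*Proof:* Here $\tau\le\mu_k\le2\tau$ on the window, and $\psi(s,0)=\frac12\omega(-s)-\epsilon^4\omega(s)$. By (6), the $\mathcal F_k$-measurable event

$$E_k=\Big\{\max_{i\in\mathcal I}|\hat s_{i,k}-s_k-a_i\mu_k\zeta|\le\tau/4\Big\}$$

has probability $1-o(1)$.

On $E_k\cap\{s_k\le2\tau\}$, we have $\mathbb E[\omega(\hat s_{i,k})|\mathcal F_k]\le C\bar\omega$ for $i=1,2$. On this event, also $\hat s_{1,k}\le-\tau$ whenever $\zeta\le-4$. Hence, on this event,

$$\mathbb E[\psi_{1,k}+\epsilon^2\psi_{2,k}\,|\,\mathcal F_k]\ge(c-C\epsilon^4)\,\bar\omega.$$

For small $\epsilon$, parts 2 and 3 of Lemma 5 with $\sigma=\tau$ give $\overline{\mathbb P}(s_k\le\tau)=\eta$.

Therefore the event $E_k\cap\{s_k\ge\tau\}\cap\{\epsilon|\zeta|\le1/8\}$ has $\overline{\mathbb P}$-probability $1-\eta$. On it, $\hat s_{2,k}\ge\tau/2$, and so $\psi_{2,k}\le-\epsilon^4\bar\omega/2$. By Lemma 5-2),

$$-\overline{\mathbb E}\psi_{2,k}\ge(\epsilon^4/2-|\eta|)\,\bar\omega.$$

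Choose $\epsilon$ and then $\tau_*$ small, and apply Lemma 6 with $(\lambda_1,\lambda_2)=(0,-1)$. $\Box$

## V. Consequences

In this section Assumption 1 holds, and the graph is incomplete unless stated otherwise. We use $\mathbb E\|x_k-x^\star\|^2\ge\|\mathbb Ex_k-x^\star\|^2$.

We also use the following fact. If $r:(0,\infty)\to[0,1]$ tends to zero at $0$, then $r=o(\omega)$ for some non-Lipschitz modulus $\omega$. One may take the least concave majorant of $\min\{1,(t+\sup_{t'\le t}r(t'))^{1/2}\}$.

### A. Constant Step-Size

**Corollary 1.** Let $\alpha_k=\alpha$, and let $\mu_k\downarrow0$ or $\mu_k\equiv0$. Put $\mathcal E(\alpha)=\limsup_k\mathbb E\|x_k-x^\star\|^2$. The following hold as $\alpha\to0$.

1. $\mathcal E(\alpha)=O(\alpha)$ for every game satisfying Assumption 2 with modulus $\omega$ if and only if $\omega(t)=O(\sqrt t)$.
2. For $\omega(t)=\min\{t^\nu,1\}$, the worst-case order of $\mathcal E(\alpha)$ is $\alpha^{2\nu}$. This is exact for $0<\nu\le1/2$, and holds up to a factor $\log^{2\nu}(1/\alpha)$ for $1/2<\nu<1$.
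3. For every positive function $r(\alpha)\to0$, there is a single game satisfying all assumptions of [1] with $\mathcal E(\alpha)/r(\alpha)\to\infty$.

*Proof:* Eventually $\tau_k=\alpha$, so Theorem 1 applies, and so does Theorem 2 when $\omega$ is non-Lipschitz. A modulus that is not $O(\sqrt t)$ is non-Lipschitz. This gives parts 1 and 2. For part 3, choose $\omega$ with $\sqrt r=o(\omega)$. $\Box$

**Remark 5.** The bound and the step-size condition in [1, Theorem 4] contain a constant $\hat L$ of order $1/\mu$, and the proof then lets $\mu\to0$. Corollary 1 shows that the conclusion drawn there, an error proportional to the step-size under vanishing smoothing, cannot be recovered by another argument. This is so even if the constant may depend on the game and the network.

### B. Diminishing Step-Size

**Corollary 2.** Fix a schedule satisfying Assumption 3 with $\chi=1$ and $\tau_k\to0$. Suppose that $\mu_k\le\alpha_k$ eventually, or that $\mu_k\ge\alpha_k$ eventually. For every positive sequence $r_k\to0$, there is a game satisfying all assumptions of [1], with $\chi=1$, in which

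$$\mathbb E\|x_k-x^\star\|^2\to0\qquad\text{but}\qquad\|\mathbb Ex_k-x^\star\|/r_k\to\infty.$$

*Proof:* We may assume $r_k\le1$. Choose a non-Lipschitz $\omega$ with $\sup\{r_k:\tau_k\le t\}=o(\omega(t))$. Apply Theorem 1, together with Theorem 2 or Theorem 3. $\Box$

This does not contradict the almost sure convergence stated in [1, Theorem 2]. It shows that this statement admits no rate for such schedules.

### C. Network Topology

The missing link in Theorem 2 cannot be dispensed with. Consider the gradient-based version with $A=\frac1N\mathbf 1\mathbf 1^\top$, $\delta_i=1$, and equal initial estimates in $\Omega$. All players then hold the same estimate $y_k\in\Omega$, so $g_k\in\mathbf F(y_k)$. Hence

$$\langle g_k,x_k-x^\star\rangle\ge\chi\|y_k-x^\star\|^2-C\rho_k\ge\chi\|x_k-x^\star\|^2-C\rho_k.$$

Expanding $\|x_{k+1}-x^\star\|^2$ and using Lemmas 2 and 3 gives $\|x_k-x^\star\|^2=O(\alpha_k)$ for every modulus. Once a single link is removed, no admissible choice of weights and gains retains any rate that is uniform over moduli.

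Finally, suppose that player 2 does not receive from player 1 or from two further players $j,j'$, as in a directed ring with $N\ge5$. Add $\Psi(x_j+\epsilon x_{j'},0)$ to the cost of $\Gamma_1$. The players $j,j'$ then evolve as in $\Gamma_2$, and those in $\mathcal I\cup\{1\}$ as in $\Gamma_1$. On such graphs, one game satisfies the conclusions of both Theorems 2 and 3.

## VI. Conclusions

For the strongly monotone games and regular schedules considered here, the worst-case error of the consensus-based gradient-free method on an incomplete graph is of order $\omega(\max\{\alpha_k,\mu_k\})$. The bounds match up to constants when $\omega(t)\ge c\sqrt t$ near zero, and up to a logarithm for every other non-Lipschitz modulus. Averaging the estimates and smoothing in each player's own action are separate causes of this error, and the first persists with exact subgradients.

The lower bounds are asymptotic, their constants are small, and they concern these update laws rather than all distributed algorithms. It remains open whether the logarithm in Theorem 1 is needed for non-Lipschitz moduli, and how the best constants depend on the network.
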